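\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}
\usepackage[round]{natbib}
\usetikzlibrary{arrows.meta}
\numberwithin{equation}{section}
\newtheorem{defin}{Definition}
\newtheorem{lem}[defin]{Lemma}
\newtheorem{thm}[defin]{Theorem}
\newtheorem{coro}[defin]{Corollary}
\newtheorem{prop}[defin]{Proposition}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\dep}{\operatorname{depth}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{Complexity of Identifying Functionals under\\ Invariant Clustering Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A clustering operation on a causal graph is universally identification invariant if it does not change which causal effects among the remaining variables are identifiable. We ask whether such an operation also preserves how difficult these effects are to identify. In general it does not. We show that every identification problem can be encoded in an effect that was identified by back-door adjustment before an invariant merge of two variables. In particular, one such merge can turn a conditional probability into an effect all of whose identifying formulas nest linearly many summations. In contrast, for a class of clusters that contains all plain and all c-isolated clusters, any formula for the original graph can be converted into a formula for the clustered graph. Any number of such clusterings adds at most two levels of summation in total.
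\end{abstract}

\section{Introduction}

Large causal graphs are easier to read and analyze when groups of variables are drawn as single vertices. An analyst who works with the clustered graph needs two things from it: a verdict on whether the causal effect of interest is identifiable, and a formula that can be estimated. Obtaining simpler formulas is one of the stated motivations for clustering \citep{thk2023}.

The verdict has been studied in detail. If the clustered graph is acyclic, an effect that is identifiable there is identifiable in the original graph \citep{anand2023}. Conditions for the converse were given for transit clusters by \citet{thk2023} and \citet{ttk2026}. \citet{nykanen2026} call a clustering \emph{universally identification invariant} if the two graphs agree on all effects that do not involve the cluster. They prove this property for plain, c-coherent and c-isolated clusters, and \citet{conduits2026} use these conditions to cluster graphs automatically.

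About the formula, only one direction appears to be known: a formula for the clustered graph is also a formula for the original graph \citep[Lemma 16]{nykanen2026}. Other work shows how to simplify a given formula \citep{tk2017}, tests whether it remains valid in a different graph \citep{tikka2026}, and bounds the nesting depth of the output of the ID algorithm \citep{lodato2026}. These results concern particular formulas. They do not compare the best formula available before clustering with the best one available after it.

In this paper we ask whether an invariant clustering can make identification harder. There is some reason to expect that it cannot. Identifying functionals are assembled from intermediate causal effects, and universal invariance keeps all such effects outside the cluster identifiable. We give two answers.

First, universal invariance places no limit on the difficulty (Theorem~\ref{thm_universal}). Take any identifiable effect in any graph. We construct a graph in which a binary treatment effect is given by back-door adjustment and merging two covariates is universally invariant. After the merge, any formula for this treatment effect yields a formula for the effect we started from. As a consequence, an invariant merge can raise the number of nested summations that an effect requires from zero to about half the number of vertices (Corollary~\ref{coro_gap}).

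Second, plainness and c-isolation guarantee more than invariance (Theorem~\ref{thm_transfer}). For a class of clusters that contains both, as well as the c-coherent transit clusters, formulas also transfer from the original graph to the clustered graph. The cost is at most two levels of summation, however many clusters are formed and however large they are.

Section~\ref{sec_notation} fixes the notation, and Section~\ref{sec_formulas} defines formulas and reductions between effects. The two main theorems are stated in Sections~\ref{sec_universal} and~\ref{sec_transfer}. Section~\ref{sec_demo} works through an example, and Section~\ref{sec_discussion} lists what remains open. The proofs are in the appendices.

\section{Notation and Definitions}\label{sec_notation}

A causal graph $\cG$ has a set $V$ of observed vertices, directed edges that form no cycle, and bidirected arcs $\leftrightarrow$. Each arc stands for an unobserved parent of its two endpoints, which are called \emph{siblings}. The subgraph induced by $K\subseteq V$ is $\cG[K]$. We call $K$ \emph{connected} if any two of its vertices are joined by a bidirected path in $\cG[K]$. The maximal connected sets are the \emph{c-components}. The indicator of a statement is written $[\,\cdot\,]$.

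A \emph{model} of $\cG$ is a structural causal model with one unobserved variable for each arc and one error term for each vertex, all independent. A structural equation may ignore some of the arguments that $\cG$ allows. Observed variables have arbitrary nonempty finite state spaces, and their joint distribution $p$ is positive. A causal effect $p(x_A\mid\Do(x_B))$ is \emph{identifiable} if any two models with the same $p$ agree on it.

For a given effect, $D$ denotes the set of vertices that have a directed path to $A$ avoiding $B$. Thus $A\subseteq D\subseteq V\setminus B$. We write $Q[K]=p(x_K\mid\Do(x_{V\setminus K}))$, which depends only on the values of $K$ and its parents. We use the following two results.

\begin{prop}[\citealp{tianpearl2002,tian2002}]\label{prop_Q}
In every model of $\cG$:
\begin{enumerate}[label=\rm(Q\arabic*)]
\item $p(x_A\mid\Do(x_B))=\sum_{x_{D\setminus A}}Q[D]$.
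\item If $L\subseteq K$ and no edge points from $K\setminus L$ to $L$, then $Q[L]=\sum_{x_{K\setminus L}}Q[K]$.
\item $Q[K]=\prod_C Q[C]$ over the c-components $C$ of $\cG[K]$, and $Q[C]=\prod_{v\in C}Q[K_{\le v}]/Q[K_{<v}]$, where $K_{\le v}$ and $K_{<v}$ are initial segments of a topological order of $\cG[K]$.
\end{enumerate}
\end{prop}

\begin{prop}[\citealp{shpitser2006,shpitser2023}]\label{prop_hedge}
The effect $p(x_A\mid\Do(x_B))$ is nonidentifiable if and only if it has a \emph{hedge}: a pair of connected sets $\emptyset\ne F\subseteq K$ such that $F\subseteq D$, $K\cap B\neq\emptyset$, and every vertex of $K$ has a directed path to $F$ in $\cG[K]$.
\end{prop}

Here $F$ and $K$ are the vertex sets of the two c-forests in the usual definition of a hedge.

\emph{Clustering} a set $T\subset V$ replaces it with one vertex $t$, which inherits every edge and arc between $T$ and $V\setminus T$. The result $\cG'$ must be acyclic. Objects belonging to $\cG'$ carry a prime. The operation is \emph{universally identification invariant} if each effect with $A,B\subseteq V\setminus T$ is identifiable in both graphs or in neither. The \emph{inputs} of $T$ are its observed parents outside $T$ and the unobserved variables on the arcs that leave $T$.

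\begin{defin}[\citealp{nykanen2026}]
A cluster $T$ is \emph{coherent} if every input has a directed path through $T$ to every child of $T$, with all intermediate vertices in $T$. A coherent cluster is
\begin{itemize}
\item \emph{plain} if no arc leaves $T$;
\item \emph{c-isolated} if some $t^*\in T$ is a child of every input, and no bidirected path joins $T$ to a descendant of $T$ outside $T$;
\item \emph{c-coherent} if some $t^*\in T$ is a child of every input, and for every child $c$ of $T$ there is a directed path in $T$ from $t^*$ to a parent of $c$ whose vertex set is connected.
\end{itemize}
\end{defin}

Transit clusters \citep{thk2023} are a subclass of the coherent clusters. In a transit cluster, a member with a child outside $T$ is a parent of all children of $T$. A pair $t_1\to t_2$ is a transit cluster if only $t_1$ receives inputs and only $t_2$ has children outside the pair.

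\section{Comparing Identifying Functionals}\label{sec_formulas}

We use a generous notion of a formula, so that our negative results do not depend on a particular calculus or on a list of simplification rules.

\begin{defin}[Formula and depth]
A \emph{dummy} is a symbol that ranges over the state space of a specified vertex. Formulas are built by finitely many applications of the following rules.
\begin{enumerate}[label=\rm(F\arabic*)]
\item A marginal of $p$ evaluated at dummies is a formula of depth $0$. So is $[y=y']$ for two dummies of the same vertex.
\item If $e_1,\dots,e_j$ are formulas, so is $\varphi(e_1,\dots,e_j)$ for any real function $\varphi$, which may depend on the cardinalities of the state spaces. Its depth is the largest depth of the $e_i$.
\item If $e$ is a formula, so is the sum of $e$ over any tuple of dummies. The depth increases by one.
\end{enumerate}
A formula \emph{identifies} an effect $\theta$ in $\cG$ if it equals $\theta$ in every model of $\cG$, whatever values are given to any additional free dummies. The least depth of such a formula is $\dep_\cG(\theta)$, and the depth is infinite if there is none.
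\end{defin}

Conditional probabilities have depth $0$. Back-door adjustment, front-door adjustment, the g-formula and the napkin ratio \citep{pearl2018} can all be written with depth $1$. Since the ID algorithm is complete, an effect has finite depth exactly when it is identifiable.

The next definition expresses that one identification problem is a special case of another.

\begin{defin}[Reduction]\label{def_reduction}
An effect $\theta_1$ in $\cG_1$ \emph{reduces} to an effect $\theta_2$ in $\cG_2$ if the following holds. To each model of $\cG_1$ with distribution $p$, and each assignment $x^\circ$ of its observed variables, there corresponds a model of $\cG_2$ with distribution $\tilde p$ such that:
\begin{enumerate}[label=\rm(R\arabic*)]
\item Each observed variable of the new model is a possibly empty tuple of coordinates of three kinds. A \emph{data} coordinate ranges over the state space of a vertex of $\cG_1$. A \emph{flag} ranges over $\{\pm1\}$. A \emph{blank} is uniform and independent of all other coordinates, and its cardinality is determined by the cardinalities in $\cG_1$.
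\item For each setting of the flags, every marginal of $\tilde p$ is a formula of depth $0$ in $p$ and $x^\circ$.
\item $\theta_1(x^\circ)$ is obtained by {\rm(F2)} from formulas of depth $0$ in $p$ and $x^\circ$ and from finitely many values of $\theta_2$, taken at arguments whose data coordinates are entries of $x^\circ$.
\end{enumerate}
The arrangement of the coordinates and the formulas are the same for all models.
\end{defin}

\begin{lem}\label{lem_subst}
If $\theta_1$ reduces to $\theta_2$, then substitution turns every formula that identifies $\theta_2$ into a formula of no greater depth that identifies $\theta_1$.
\end{lem}

The proof is in Appendix~\ref{apx_subst}. Setting $X_t=X_T$ reduces an effect in $\cG$ to the same effect in $\cG'$. This recovers the known direction of transfer, and gives
\begin{equation}\label{eq_lift}
\dep_{\cG}(\theta)\le\dep_{\cG'}(\theta).
\end{equation}
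Our question is whether anything holds in the other direction.

\section{Universality of Invariant Clustering}\label{sec_universal}

Fix any identifiable effect in any causal graph $\cH$, and let $S_1,\dots,S_r$ be the c-components of $\cH[D]$. By (Q1), the effect is a marginal of $Q[D]$, so it suffices to encode $Q[D]$.

Let $\cH^*$ be the disjoint union of $r$ copies of $\cH$, with vertex set $W$. Let $S\subseteq W$ consist of $S_j$ in the $j$th copy, for $j=1,\dots,r$. Let $P$ be the set of parents of $S$ outside $S$, and let $N$ consist of $S$ and its siblings. The graph $\cG$ is obtained from $\cH^*$ by adding five vertices $m,t_1,t_2,b,a$ and the following edges and arcs:
\begin{gather*}
m\to v\ \text{ and }\ m\leftrightarrow v\quad(v\in N),\qquad\qquad v\to b\ \text{ and }\ v\to a\quad(v\in P),\\
t_2\to b\to a,\qquad\qquad b\leftrightarrow m\leftrightarrow t_1\leftrightarrow a .
\end{gather*}
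We cluster $T=\{t_1,t_2\}$; see Figure~\ref{fig_demo}. Relative to the treatment $b$ and the outcome $a$, the vertex $t_1$ is a collider without descendants and $t_2$ is an instrument.

For a model of $\cH$ with distribution $p$, let $p^*$ be the distribution of $r$ independent copies. An assignment $x^\circ$ is extended to $W$ by repetition.

\begin{thm}[Universality]\label{thm_universal}
The construction has the following properties.
\begin{enumerate}[label=\rm(\roman*)]
\item Clustering $T$ is universally identification invariant. This remains true if an edge or an arc, or both, are added inside $T$.
\item In $\cG$,
\begin{equation}\label{eq_simple}
p(x_a\mid\Do(x_b,x_P))=p(x_a\mid x_b,x_P),\qquad
p(x_a\mid\Do(x_b))=\sum_{x_P}p(x_a\mid x_b,x_P)\,p(x_P).
\end{equation}
If $t_1\to t_2$ is added, then $T$ is a transit cluster and the first effect is the napkin ratio
\begin{equation}\label{eq_napkin}
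p(x_a\mid\Do(x_b,x_P))=\frac{\sum_{x_{t_1}}p(x_a,x_b,x_P\mid x_{t_1},x_{t_2})\,p(x_{t_1})}{\sum_{x_{t_1}}p(x_b,x_P\mid x_{t_1},x_{t_2})\,p(x_{t_1})}.
\end{equation}
\item For every model of $\cH$ and every $x^\circ$ there is a model of $\cG'$, with $X_t,X_b,X_a\in\{\pm1\}$, whose observed distribution is
\begin{equation}\label{eq_encoding}
p'(x_W,x_m,x_t,x_b,x_a)\ \propto\ p^*(x_W)\Bigl(1+\tfrac12\,x_ax_b\,[x_{S\cup P}=x^\circ_{S\cup P}]\Bigr),
\end{equation}
and in which
\begin{equation}\label{eq_decoding}
\begin{aligned}
p'(X_a=1\mid\Do(X_b=1,x_P^\circ))&=\tfrac12+\tfrac14\,Q[D](x^\circ),\\
p'(X_a=1\mid\Do(X_b=1))&=\tfrac12+\tfrac14\,p^*(x_P^\circ)\,Q[D](x^\circ).
\end{aligned}
\end{equation}
These models reduce $Q[D]$ in $\cH$ to each of the two effects in $\cG'$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{apx_universal}. It rests on a cancellation. We give $b$ a causal effect on $a$ that is proportional to $Q[D](x^\circ)$. We then use the bidirected path through $t$ to create confounding that removes this number from the observed distribution. The confounding requires $t$ both to see the unobserved variables and to influence $b$, which neither $t_1$ nor $t_2$ can do in $\cG$.

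Part (iii) is a statement about models, so it is not tied to one measure of difficulty. For instance, $r$ observations from $p$ can be turned into one observation from \eqref{eq_encoding} by a known randomization. Hence an estimator of the first effect that is consistent over the models of $\cG'$ gives a consistent estimator of $Q[D](x^\circ)$. For formulas, we combine the theorem with the lower bound in Appendix~\ref{apx_deep}.

\begin{coro}\label{coro_gap}
For every $k\ge1$ there is a causal graph with $2k+6$ vertices and a universally identification invariant clustering of two vertices with the following property. One effect is a conditional probability in $\cG$, another has a single treatment and is given by back-door adjustment in $\cG$, and both have depth at least $k$ in $\cG'$. There is also such a graph in which the cluster is a transit cluster and an effect of depth at most $1$ acquires depth at least $k$.
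\end{coro}

\section{Clusters That Preserve Identifying Functionals}\label{sec_transfer}

Corollary~\ref{coro_gap} shows that coherence and universal invariance together do not suffice to transfer formulas to the clustered graph. The following condition does suffice.

\begin{defin}[Anchored cluster]
A coherent cluster $T$ is \emph{anchored} if it is plain, or if it contains a directed path $t_0\to\dots\to t_\ell$, with $\ell\ge0$ and a connected vertex set, such that
\begin{itemize}
\item $t_0$ is a child of every input of $T$, and
\item $t_\ell$ is a parent of every child of $T$ that lies in the c-component of $t_0$.
\end{itemize}
\end{defin}

A c-isolated cluster is anchored with $\ell=0$, because the second condition is then vacuous. A c-coherent cluster is anchored whenever one of its paths serves all children in the c-component of $t^*$. This is the case for every c-coherent transit cluster, and whenever there is at most one such child.

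We transfer formulas one c-component at a time. The \emph{local problems} of an effect $\theta$ in $\cG$ are the effects $Q[D\cap C]$ in the graphs $\cG[C]$, where $C$ ranges over the c-components of $\cG$. They capture the difficulty of $\theta$ almost exactly.

\begin{lem}\label{lem_local}
Let $\theta$ be a causal effect in $\cG$.
\begin{enumerate}[label=\rm(\roman*)]
\item Each local problem of $\theta$ reduces to $\theta$.
\item Formulas of depth at most $d$ for the local problems can be assembled into a formula of depth at most $d+2$ for $\theta$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem_step}
Let $T\subseteq V\setminus(A\cup B)$ be anchored. Each local problem of $p(x_A\mid\Do(x_B))$ in $\cG'$ with at least two vertices reduces to a local problem of the same effect in $\cG$.
\end{lem}

Lemma~\ref{lem_step} costs no depth, so it can be applied repeatedly before the final formula is assembled.

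\begin{thm}[Transfer of formulas]\label{thm_transfer}
Let $\theta=p(x_A\mid\Do(x_B))$. Suppose that $\cG'$ is obtained from $\cG$ by any sequence of clusterings, each applied to a set that is anchored in the current graph and disjoint from $A\cup B$. Then every formula that identifies $\theta$ in $\cG$ can be converted, by explicit substitutions and a final sum of products, into a formula that identifies $\theta$ in $\cG'$. Moreover,
\[
\dep_\cG(\theta)\ \le\ \dep_{\cG'}(\theta)\ \le\ \dep_\cG(\theta)+2 .
\]
\end{thm}

The proofs are in Appendix~\ref{apx_transfer}. The theorem implies that the two depths are finite together. It therefore contains the invariance theorems of \citet{nykanen2026} for plain and c-isolated clusters.

\section{Demonstration}\label{sec_demo}

Let $\cH$ be the graph $v\to w\to s$ with $v\leftrightarrow s$, and consider $p(x_s\mid\Do(x_w))$. Then $S=\{s\}$, $P=\{w\}$ and $N=\{v,s\}$. Figure~\ref{fig_demo} shows the graphs of Section~\ref{sec_universal}.

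\newcommand{\commonpart}{
\node[vx] (m) at (2,3.2) {$m$}; \node[vx] (v) at (0,1.5) {$v$};
\node[vx] (s) at (2,1.5) {$s$}; \node[vx] (w) at (1.3,0) {$w$};
\node[vx] (b) at (4.2,1.1) {$b$}; \node[vx] (a) at (6,0) {$a$};
\draw[->] (v)--(w); \draw[->] (w)--(s); \draw[->] (m)--(v); \draw[->] (m)--(s);
\draw[->] (w)--(b); \draw[->] (w)--(a); \draw[->] (b)--(a);
\draw[<->,dashed] (v)--(s); \draw[<->,dashed] (m) to[bend right=35] (v);
\draw[<->,dashed] (m) to[bend left=30] (s); \draw[<->,dashed] (m)--(b);}
\begin{figure}[ht]
\centering
\tikzset{vx/.style={circle,draw,minimum size=0.75cm,inner sep=0pt},>=Stealth}
\begin{tikzpicture}[scale=0.85,transform shape]
\commonpart
\node[vx,fill=green!20] (t1) at (6,3.2) {$t_1$};
\node[vx,fill=green!20] (t2) at (4.7,2.4) {$t_2$};
\draw[->] (t2)--(b); \draw[<->,dashed] (m)--(t1); \draw[<->,dashed] (t1)--(a);
\end{tikzpicture}\qquad\quad
\begin{tikzpicture}[scale=0.85,transform shape]
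\commonpart
\node[vx,fill=green!20] (t) at (6,3.2) {$t$};
\draw[->] (t)--(b); \draw[<->,dashed] (m)--(t); \draw[<->,dashed] (t)--(a);
\end{tikzpicture}
\caption{The original graph $\cG$ (left) and the clustered graph $\cG'$ (right). The same effects among the uncolored vertices are identifiable in both.}\label{fig_demo}
\end{figure}

In $\cG$ we have $p(x_a\mid\Do(x_b,x_w))=p(x_a\mid x_b,x_w)$. In $\cG'$, Proposition~\ref{prop_Q} gives
\[
p'(x_a\mid\Do(x_b,x_w))=\sum_{x_t}p'(x_t)\,
\frac{\sum_{x_v}p'(x_t,x_b,x_a\mid x_v,x_w)\,p'(x_v)}{\sum_{x_v}p'(x_t,x_b\mid x_v,x_w)\,p'(x_v)}.
\]
Insert \eqref{eq_encoding} and set $x_a=x_b=1$ and $x_w=x_w^\circ$. The denominator becomes $1/4$, and the formula evaluates to
\[
\frac12+\frac14\sum_{x_v}p(x_s^\circ\mid x_v,x_w^\circ)\,p(x_v).
\]
The identifying functional of $\cH$ has reappeared, as \eqref{eq_decoding} predicts.

If both $t_1\to t_2$ and $t_1\leftrightarrow t_2$ are added, the cluster becomes anchored while $\cG'$ stays the same. Theorem~\ref{thm_transfer} then says that, for any choice of $\cH$, the difficulty was already present before clustering.

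Some loss is unavoidable even for plain clusters. In $t_1\to b\to a\leftarrow t_2$, the effect of $b$ on $a$ has depth $0$. Merging $t_1$ and $t_2$ gives the complete graph on three vertices, where the effect is a back-door adjustment. Steps 3 and 4 of Appendix~\ref{apx_deep} with $k=1$ show that its depth is $1$.

\section{Discussion}\label{sec_discussion}

Two graphs can agree on the identifiability of every effect outside a two-vertex cluster and still pose very different identification problems. The simple formula remains correct for data generated by the original graph, but an analyst who has only the clustered graph cannot justify it. This suggests deriving formulas in the original graph when invariance is the only known property of a cluster. For anchored clusters, the depth of the best formula changes by at most two.

We do not know whether the constant $2$ in Theorem~\ref{thm_transfer} can be lowered to $1$. We also leave open the c-coherent clusters that are not anchored. Our proof would have to deliver the value of $X_t$ to different children through different members of the cluster, and two members that always agree violate positivity. Finally, the lower bounds concern formulas that are valid for all finite state spaces, as formulas derived by do-calculus are. They do not apply to expressions written for one fixed state space.

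\appendix

\section{Proof for Section~\ref{sec_formulas}}\label{apx_subst}

\begin{proof}[Proof of Lemma~\ref{lem_subst}]
Take a formula for $\theta_2$ and split each dummy into its coordinates. We show by induction that each subformula, evaluated at $\tilde p$, equals a formula in $p$ of no greater depth once we fix the values of its free flags and the pattern of equalities among its free blanks.

For a marginal this is (R2). An equality of tuples is a product of equalities of coordinates. A function $\varphi$ can be kept, because the cardinalities in $\cG_1$ determine those in $\cG_2$. A sum becomes a single sum over the data coordinates. Its summand is a linear combination over the finitely many settings of the summed flags and equality patterns of the summed blanks. The coefficient of a pattern is the number of ways to realize it, which depends only on cardinalities. This completes the induction, and (R3) gives the formula for $\theta_1$.
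\end{proof}

\section{Proofs for Section~\ref{sec_universal}}\label{apx_universal}

We first record a property of $S$. It says that $S$ is reachable in the sense of \citet{richardson2023}.
\begin{quote}
$(*)$\quad If $S\subseteq L\subseteq W$ and every vertex of $L$ has both a directed and a bidirected path to $S$ in $\cH^*[L]$, then $L=S$.
\end{quote}
Indeed, the part $L_j$ of $L$ in the $j$th copy is connected, and all its vertices have directed paths to $S_j$ within it. If $L_j$ contained a treatment of the effect in $\cH$, then $(S_j,L_j)$ would be a hedge. So $L_j\subseteq D$, and $L_j=S_j$ because $S_j$ is a c-component of $\cH[D]$.

\begin{proof}[Proof of Theorem~\ref{thm_universal}(i)]
The graph $\cG'$ is acyclic and does not depend on the edges inside $T$. By \eqref{eq_lift}, identifiability passes from $\cG'$ to $\cG$. Conversely, let $(F,K)$ be a hedge in $\cG'$ for an effect $p(x_A\mid\Do(x_B))$ that does not involve $t$. In this proof, $D'$ refers to that effect. Since $T$ has no observed parents, the vertices of $D'\setminus\{t\}$ also reach $A$ in $\cG$ while avoiding $B$. It therefore suffices to find a hedge in $\cG'$ that avoids $t$.

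We first show that $F\not\subseteq\{t,a\}$. Suppose otherwise, and let $K_0=K\cap W$. Directed edges leave $W$ only from $P$, so every vertex of $K_0$ has a directed path within $K_0$ to $P$. Arcs leave $W$ only from $N$, so every vertex of $K_0$ has a bidirected path within $K_0$ to $N$. Thus $(*)$ applies to $K_0\cup S$ and gives $K_0\subseteq S$. As $S\cap P=\emptyset$, the set $K_0$ is empty. Now $m$ has no child in $K$, so $m\notin K$. Then $b$ has no sibling in $K$, so $b\notin K$. The only possible member of $K\cap B$ is $a$. But $a$ has no children, so $a\in K$ implies $a\in F$ and hence $a\notin B$. This is a contradiction.

If $a\notin K$, delete $t$ from $F$ and $K$ where present. The vertex $t$ has no observed parents and at most one sibling in $K$, and $F\ne\{t\}$. The remaining pair is therefore a hedge.

If $a\in K$, then $a\in F$. Since $F$ is connected and not contained in $\{t,a\}$, it contains $t$ and $m$. From $t\in D'\setminus A$ it follows that its only child $b$ is in $D'$. Remove $t$ and $a$ from both sets and add $b$. Both sets remain connected because $b\leftrightarrow m$. A directed path that entered $a$ did so from $b$ or from $P$, so it can be made to end at $b$. No vertex of $B$ has been removed. The new pair is a hedge that avoids $t$.
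\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_universal}(ii)]
The unobserved arguments of the equation of $a$ are its error term and the variable on $t_1\leftrightarrow a$. Since $t_1$ has no children, they are independent of $(X_b,X_P)$. This gives the first identity in \eqref{eq_simple}. The second follows because intervening on $b$ does not change $X_P$.

Now add $t_1\to t_2$. The vertex $t_2$ has no siblings and is the only child of $t_1$. By (Q3) and (Q2),
\[
Q[V\setminus T]=\sum_{x_{t_1}}\frac{p(x_V)}{p(x_{t_2}\mid x_{t_1})}=\sum_{x_{t_1}}p(x_{V\setminus T}\mid x_{t_1},x_{t_2})\,p(x_{t_1}).
\]
In $\cG[V\setminus T]$, the vertex $a$ has no siblings and no children. So $Q[V\setminus T]$ is the product of $Q[\{a\}]=p(x_a\mid\Do(x_b,x_P))$ and a factor free of $x_a$. Summing out all variables except $x_a,x_b,x_P$ and normalizing over $x_a$ gives \eqref{eq_napkin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_universal}(iii)]
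\emph{Preparation.} The vector of all values of $p$ and $Q[D]$ is linear in the distribution of each unobserved variable. As in \citet{rosset2018}, apply Carath\'eodory's theorem to these variables one at a time, including the error terms. Without changing $p$ or $Q[D]$, we may then assume that they all take values in $\Z_q$, where $q$ depends only on the observed cardinalities.

Take $r$ independent copies of this model. Let $\xi$ be the vector of all unobserved variables and error terms that enter the equations $f_s$, $s\in S$, and let $\pi$ be its distribution. Define
\[
Y(\xi)=\prod_{s\in S}\bigl[f_s(x^\circ_{\mathrm{Pa}(s)},\xi)=x_s^\circ\bigr],\qquad
\kappa=\E_\pi Y=\prod_{j=1}^rQ[S_j](x^\circ)=Q[D](x^\circ).
\]
Evaluating the equations of $S$ in topological order shows that
\begin{equation}\label{eq_consistency}
[X_P=x_P^\circ]\,Y(\xi)=[X_{S\cup P}=x^\circ_{S\cup P}].
\end{equation}

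\emph{The model of $\cG'$.} Put independent fair signs $u$, $\rho$, $\rho'$ on the arcs $t\leftrightarrow a$, $m\leftrightarrow t$, $m\leftrightarrow b$, respectively, and write $\sigma=\rho\rho'$. The vertex $m$ uses its error term to draw $\xi$ from
\[
\pi(\xi)\bigl(1+\sigma\,(Y(\xi)-\kappa)\bigr).
\]
This is a probability distribution, because $|Y-\kappa|\le1$ and $\E_\pi(Y-\kappa)=0$.

The vertex $m$ passes $\xi$ to $N$ by one-time pads. Each arc $m\leftrightarrow v$, $v\in N$, carries a uniform vector $R_v$ over $\Z_q$ of the same length as $\xi$, and $X_m=(\xi+R_v)_{v\in N}$. Each $v\in N$ recovers $\xi$ from $X_m$ and $R_v$ and then applies its original equation. The other equations in $W$ do not involve $\xi$. They are kept, along with the remaining unobserved variables. Finally, let
\[
X_t=u\rho,\qquad X_b=X_t\,\rho',
\]
and let $X_a$ be a random sign whose conditional mean, given its parents and $u$, is
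\begin{equation}\label{eq_outcome}
\tfrac12\,[X_P=x_P^\circ]\,(u+\kappa X_b).
\end{equation}

\emph{Observed distribution.} Averaging over $\sigma$ shows that $\xi$ has distribution $\pi$, so $X_W$ has distribution $p^*$. By Bayes' rule, $\E[\sigma\mid\xi]=Y(\xi)-\kappa$. The pads make $X_m$ uniform and independent of $\xi$ and of all other unobserved variables except the $R_v$. In particular, $X_m$ is independent of the other observed variables.

The signs $u$ and $\rho$ are independent of each other and of $(\sigma,\xi)$. Hence $(X_t,X_b)=(u\rho,u\sigma)$ is uniform and independent of $(\sigma,\xi,X_W)$. Since $u=\sigma X_b$, equations \eqref{eq_outcome} and \eqref{eq_consistency} give
\begin{align*}
\E[X_a\mid\xi,X_W,X_t,X_b]
&=\tfrac12\,[X_P=x_P^\circ]\,X_b\,\bigl(Y(\xi)-\kappa+\kappa\bigr)\\
&=\tfrac12\,X_b\,[X_{S\cup P}=x^\circ_{S\cup P}].
\end{align*}
This proves \eqref{eq_encoding}, which is a positive distribution.

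\emph{Causal effects.} The sign $u$ has mean zero and is independent of $X_P$. By \eqref{eq_outcome}, the mean of $X_a$ is $\kappa/2$ under $\Do(X_b=1,x_P^\circ)$, and it is $p^*(x_P^\circ)\kappa/2$ under $\Do(X_b=1)$. This proves \eqref{eq_decoding}.

\emph{Reduction.} The variables in $W$ are data coordinates, $X_m$ is a blank, and $X_t,X_b,X_a$ are flags. Summing a coordinate against the indicator in \eqref{eq_encoding} substitutes an entry of $x^\circ$, and marginals of $p^*$ are products of marginals of $p$. This gives (R2). Solving either line of \eqref{eq_decoding} for $Q[D](x^\circ)$ gives (R3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro_gap}]
Apply Theorem~\ref{thm_universal} to the effect in Lemma~\ref{lem_deep} below. Its graph has $2k+1$ vertices and $D$ is a singleton, so $\cG$ has $2k+6$ vertices. By Lemma~\ref{lem_subst}, both effects in \eqref{eq_simple} have depth at least $k$ in $\cG'$. For the transit cluster, add $t_1\to t_2$ and use \eqref{eq_napkin}.
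\end{proof}

\section{Proofs for Section~\ref{sec_transfer}}\label{apx_transfer}

The two constructions below adapt the parity argument that \citet{shpitser2006} use for hedges.

\begin{proof}[Proof of Lemma~\ref{lem_local}]
(i) Take a model of $\cG[C]$ and an assignment $x^\circ$. For each $v\in D\setminus A$, choose a child $c(v)\in D$. The chosen edges form a forest on $D$ with root set $A$. Let $\chi_v=[X_v=x_v^\circ]$ for $v\in D\cap C$, and let $\chi_v=1$ for $v\in D\setminus C$.

We define a model of $\cG$. The vertices of $C$ keep their variables and equations. Each $v\in D$ also carries a flag $g_v$, drawn with conditional mean $\frac12\chi_v\prod_{u:\,c(u)=v}g_u$. The vertices outside $C\cup D$ are constant. The observed distribution is
\[
\tilde p(x_C,g_D)=p(x_C)\prod_{v\in D}\frac12\Bigl(1+\frac12\,g_v\chi_v\prod_{u:\,c(u)=v}g_u\Bigr)>0 .
\]
For fixed flags, expand the product. Each term is a constant times $p(x_C)$ times a product of indicators $[x_v=x_v^\circ]$. Summing over $x_v$ either substitutes $x_v^\circ$ or marginalizes $p$. Hence (R2) holds.

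Now intervene on $B$, setting $X_{B\cap C}=x^\circ_{B\cap C}$. Given $X_C$, flags in disjoint subtrees are independent, so induction along the forest gives
\[
\E\Bigl[\prod_{a\in A}g_a\Bigm| X_C\Bigr]=2^{-|D|}\,[X_{D\cap C}=x^\circ_{D\cap C}].
\]
All parents of $D$ outside $D$ belong to $B$. The event on the right therefore has probability $Q[D\cap C](x^\circ)$ under the intervention. Consequently,
\[
Q[D\cap C](x^\circ)=2^{|D|}\sum_{g_A\in\{\pm1\}^A}\Bigl(\prod_{a\in A}g_a\Bigr)\,\tilde p\bigl(x^\circ_{A\cap C},g_A\mid\Do(x^\circ_{B\cap C})\bigr).
\]
This is a fixed finite linear combination of values of $\theta$, so (R3) holds.

(ii) Take a model of $\cG$ and fix $x_{V\setminus C}$. The submodel under $\Do(x_{V\setminus C})$ is a model of $\cG[C]$. It has observed distribution $Q[C]$ and the same factor $Q[D\cap C]$ as the full model. By (Q3) with $K=V$, the distribution $Q[C]$ is positive and is a formula of depth $0$ in $p$. Its marginals are thus formulas of depth at most $1$. Substituting them into the formula for the local problem gives a formula of depth at most $d+1$ for $Q[D\cap C]$. Finally, (Q1) and (Q3) give $\theta=\sum_{x_{D\setminus A}}\prod_CQ[D\cap C]$.
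\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_step}]
By coherence, a directed path through $t$ can be expanded to a directed path through $T$. Hence $D\setminus T=D'\setminus\{t\}$. A c-component of $\cG'$ that does not contain $t$ is a c-component of $\cG$ with the same local problem.

Let $C'$ be the c-component of $t$, and suppose $|C'|\ge2$. Then $T$ is not plain, so it has a path $t_0\to\dots\to t_\ell$ as in the definition. All arcs leaving $T$ are attached to $t_0$. The c-component $C$ of $t_0$ therefore contains the path and satisfies $C\setminus T=C'\setminus\{t\}$. Coherence, applied to an unobserved input, shows that $t_0$ reaches every child of $T$ through $T$. Thus $t\in D'$ implies $t_0\in D$, while $t\notin D'$ implies $T\cap D=\emptyset$.

Take a model of $\cG'[C']$ and an assignment $x^\circ$, and identify the state space of $t$ with $\Z_q$. Choose a spanning tree of arcs on $\{t_0,\dots,t_\ell\}$. Put a uniform element of $\Z_q$ on each of its arcs, counted positively at one end and negatively at the other. Let $\delta_i$ be the total at $t_i$. Then $(\delta_0,\dots,\delta_\ell)$ is uniform among the vectors with sum zero.

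We define a model of $\cG[C]$. The vertex $t_0$ sees all arguments of the equation of $t$, so it can compute the value $\tau$ of that equation. Set
\[
X_{t_0}=\tau+\delta_0,\qquad X_{t_i}=X_{t_{i-1}}+\delta_i\quad(1\le i\le\ell).
\]
Then $X_{t_\ell}=\tau$, and $X_{t_0},\dots,X_{t_{\ell-1}}$ are blanks. The children of $t$ in $C'$ read $X_{t_\ell}$ in place of $X_t$. The other vertices of $T\cap C$ are constant. In addition, $t_0$ carries a flag $g$ with conditional mean $\frac12[\tau=x_t^\circ]$. Apart from the blanks, the observed distribution is
\[
p(x_{C'})\cdot\tfrac12\bigl(1+\tfrac12\,g\,[x_t=x_t^\circ]\bigr).
\]
It is positive and satisfies (R2).

Let $\tilde Q$ denote $Q[D\cap C]$ in the new model, evaluated at $x^\circ$ with $X_{t_\ell}=x_t^\circ$ and arbitrary blanks. If $t\notin D'$, the whole path is intervened on, and $\tilde Q=Q[D'\cap C'](x^\circ)$. If $t\in D'$, the path meets $D$ in an initial segment $t_0,\dots,t_j$, and
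\[
\sum_{g=\pm1}g\,\tilde Q=\tfrac12\,q^{-\min(j+1,\ell)}\,Q[D'\cap C'](x^\circ).
\]
Here the power of $q$ comes from the blanks in $D$, and the flag contributes $\frac12[\tau=x_t^\circ]$. The children of $t$ receive $x_t^\circ$ whether $t_\ell$ is an outcome or is intervened on. In both cases (R3) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_transfer}]
The first inequality follows by iterating \eqref{eq_lift}. Suppose a formula of depth $d$ identifies $\theta$ in $\cG$. By Lemmas~\ref{lem_local}(i) and~\ref{lem_subst}, it yields formulas of depth at most $d$ for all local problems in $\cG$. By Lemmas~\ref{lem_step} and~\ref{lem_subst}, the same holds after each clustering, since a local problem on one vertex has depth $0$. Apply Lemma~\ref{lem_local}(ii) in the final graph.
\end{proof}

\section{Auxiliary Lower Bound}\label{apx_deep}

Corollary~\ref{coro_gap} needs an effect of large depth to encode. Let $\cH_k$ have vertices $v_1,\dots,v_k$ and $w_1,\dots,w_{k+1}$, with
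\[
v_j\to v_i\ \ (i<j),\qquad v_j\to w_i\ \ (i\le j),\qquad w_i\to w_j\ \ (i<j),\qquad v_i\leftrightarrow w_j\ \ (i<j).
\]

\begin{lem}\label{lem_deep}
The effect $Q[\{w_{k+1}\}]$ is identifiable in $\cH_k$ and has depth at least $k$.
\end{lem}

The proof perturbs the uniform distribution, as in \citet{evans2018}. It also uses the classical matching of moments by finite differences, and a counting argument in the spirit of the bijective games of \citet{hella1996}.

\begin{proof}
Write $y_i$ and $z_j$ for the values of $v_i$ and $w_j$, and $n_i$ for the number of states of $v_i$.

\emph{Step 1: identification.} Let $q_0(z\mid y)=p(z\mid y)$ and, for $1\le i\le k$,
\begin{equation}\label{eq_recursion}
q_i(z_{>i}\mid y_{>i})=\sum_{y_i}p(y_i\mid y_{>i})\,\frac{q_{i-1}(z_{\ge i}\mid y_{\ge i})}{q_{i-1}(z_i\mid y_{\ge i})},
\end{equation}
where the dependence on $z_{\le i}$ is suppressed. For $K_i=\{v_j,w_j:j>i\}$, induction gives $Q[K_i]=p(y_{>i})\,q_i$. Indeed, $w_i$ has no siblings in $K_{i-1}$, so (Q3) gives $Q[\{w_i\}]=q_{i-1}(z_i\mid y_{\ge i})$. Once $w_i$ is divided out, $v_i$ has no children and can be summed out by (Q2). The effect is therefore $q_k$.

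\emph{Step 2: a supply of models.} Let $z_j\in\{\pm1\}$. We show that every distribution that has a uniform $y$-marginal and is close enough to uniform arises from a model of $\cH_k$.

Put a uniformly random function $U_{ij}\colon\{\pm1\}^{j-1}\to\{\pm1\}$ on each arc $v_i\leftrightarrow w_j$. With $\lambda=1/(2k)$, give $v_i$ and $w_j$ the respective conditional probabilities
\[
\frac1{n_i}\Bigl(1+\sum_{j>i}\sum_{\beta}\alpha_{ij}(y_{\ge i},\beta)\,U_{ij}(\beta)\Bigr),\qquad
\frac12\Bigl(1+z_j\gamma_j(y_{\ge j},z_{<j})+z_j\lambda\sum_{i<j}U_{ij}(z_{<j})\Bigr).
\]
The parameters $\alpha_{ij}$ and $\gamma_j$ are small, and $\sum_{y_i}\alpha_{ij}=0$. Different $v_i$ use independent unobserved variables, so the $y$-marginal is uniform. At $\alpha=\gamma=0$ the whole distribution is uniform. At that point, the density relative to the uniform distribution has derivative
\[
(\alpha,\gamma)\ \longmapsto\ \sum_jz_j\Bigl(\gamma_j(y_{\ge j},z_{<j})+\lambda\sum_{i<j}\alpha_{ij}(y_{\ge i},z_{<j})\Bigr).
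\]
Any $f$ with $\sum_zf(y,z)=0$ can be written as $\sum_jz_jf_j(y,z_{<j})$ by grouping its monomials in $z$ by their largest index. If $E_i$ averages over $y_1,\dots,y_i$, then
\[
f_j=E_{j-1}f_j+\sum_{i<j}(E_{i-1}-E_i)f_j .
\]
These terms have the forms required of $\gamma_j$ and $\lambda\alpha_{ij}$. The derivative is thus surjective, and the claim follows from the submersion theorem.

\emph{Step 3: two models with different effects.} Suppose a formula $e$ of depth less than $k$ identifies the effect. Rename its bound dummies so that all are distinct, and let $J\ge2$ exceed the total number of dummies.

Consider rooted trees with leaves on level $1$, the root on level $k+1$, and labels in $\{0,\dots,J\}$. A non-leaf node with label $l$ has $\mu_l(j)$ children with label $j$, where $\mu_l(j)=l\binom Jj$ for odd $j$ and $\mu_l(j)=(J-l)\binom Jj$ for even $j$. For any function $f$,
\begin{equation}\label{eq_moment}
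\sum_j\mu_l(j)f(j)=J\sum_{j\text{ even}}\binom Jjf(j)-l\sum_j(-1)^j\binom Jjf(j).
\end{equation}
This is affine in $l$, and its slope is a $J$th finite difference of $f$, up to sign. The slope is zero if $f$ is a polynomial of degree less than $J$. It is nonzero if $f$ is smooth and $f^{(J)}$ has no zero on $[0,J]$.

Take the two trees with root labels $0$ and $1$. They have the same number of nodes on each level. For each tree, let the states of $v_i$ be the nodes on level $i$. Put $s(y)$ equal to the label of $y_1$ if $y_k,\dots,y_1$ is a descending path, and $s(y)=0$ otherwise. By Step 2, for one sufficiently small $\varepsilon>0$, both distributions
\[
p(y,z)\ \propto\ 1+\varepsilon\,s(y)\,(z_1+\dots+z_{k+1})
\]
arise from models. With $z_1=\dots=z_i=1$, recursion \eqref{eq_recursion} gives $q_i\propto1+s_i(y_{>i})\sum_{j>i}z_j$, where
\[
s_0=\varepsilon s,\qquad s_i=\frac1{n_i}\sum_{y_i}\frac{s_{i-1}}{1+s_{i-1}} .
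\]
Let $y_{k+1}$ denote the root. By induction, $s_i$ vanishes off descending paths, and on them it is a nonnegative, nonconstant affine function of the label of $y_{i+1}$. The induction step is \eqref{eq_moment}, since the $J$th derivative of $x/(1+x)$ has no zero for $x\ge0$. The affine functions are the same for both trees. Hence $s_k$, and with it the effect, differs between the two models.

\emph{Step 4: the formula cannot separate the models.} The \emph{skeleton} of an assignment of dummies is the subtree formed by the root and the paths to the assigned nodes. For $1\le h\le k$, the \emph{$h$-type} of the assignment records the skeleton up to isomorphism, the position of each dummy in it, the labels on levels at most $h$, and the values of the sign dummies. We claim that the value of a subformula of depth less than $h$ depends only on the $h$-type of its free dummies, and not on the tree.

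Equality indicators depend only on the $1$-type. A marginal of $p$ is determined by the retained signs and by the total label of the leaves whose root path contains all retained nodes. This total is zero if those nodes are not on one path. It is the label of the lowest node if that node is a leaf. Otherwise it depends only on the level of the lowest node (the root if there is none), by \eqref{eq_moment} with $f(j)=1$ and $f(j)=j$. So marginals depend only on the $1$-type. Rule (F2) preserves the claim, because both models have the same cardinalities.

For (F3), let $h<k$. It suffices to show that the $(h+1)$-type of an assignment determines how many of its extensions have a given $h$-type. Such extensions correspond to injective maps from a skeleton $R$ into the tree that preserve levels, parents and recorded labels and are prescribed on a subskeleton $R_0$. Note that $R$ has fewer than $J$ nodes on each level.

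First count these maps without requiring injectivity. For a subtree $R'$ of $R$, let $\hom(R',y)$ count its maps that send its root to the node $y$. This number depends only on the label of $y$. The total count is a product of factors
\[
\sum_{y\text{ child of }x}\hom(R',y),
\]
one for each subtree $R'$ that hangs from a node $x$ of $R_0$. If $x$ is on level at most $h+1$, the factor is determined by its recorded label. If $y$ is on level $h+1$, then by \eqref{eq_moment} the number $\hom(R',y)$ is a product of fewer than $J$ affine functions of its label. By \eqref{eq_moment} again, its sum over the children of a node on level $h+2$ does not depend on the label of that node. By induction, neither do the corresponding sums on higher levels. The total count therefore depends only on the $(h+1)$-type.

Every map factors uniquely through an injective map from a quotient of $R$. The admissible quotients merge only nodes that have the same level, the same recorded label and equal or merged parents, and they keep the nodes of $R_0$ distinct. They do not depend on the tree. Subtracting the counts for the proper quotients, by induction on $|R|$, shows that the number of injective maps also depends only on the $(h+1)$-type. This proves the claim.

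Both trees contain a descending path whose labels on levels $1,\dots,k$ are all zero. Assign the free node dummies of $e$ to this path and set all free signs to $1$. The two assignments have the same $k$-type, so $e$ takes the same value in both models. This contradicts Step 3.
\end{proof}

\end{document}
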